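# Sharp Convergence Rates for Apollo without Assumptions on Its Hessian Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study Apollo, the diagonal quasi-Newton method of Ma (2020), on smooth nonconvex stochastic problems. Its known rate $O(\log T/\sqrt T)$ assumes bounded gradients, a bounded Hessian approximation, and monotone effective stepsizes in every coordinate. We remove all three assumptions and add no safeguard to the method. With momentum tuned to the horizon, Apollo attains the minimax rate $O(L\Delta/T+\sqrt{L\Delta\nu^2/T})$ under bounded variance. The bound is dimension-free and its leading constant is absolute. With bias-corrected momentum the rate is worse by an explicit factor, and we prove a matching lower bound when the noise dominates. We also show that, for every fixed momentum parameter in $(0,1)$, the original theorem is false without its monotonicity assumption.

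## 1 Introduction

Stochastic gradient descent (SGD) reduces the squared gradient norm of a smooth nonconvex function at the rate $T^{-1/2}$ (Ghadimi and Lan, 2013). No method improves on this under bounded variance (Arjevani et al., 2023). Proving the same guarantee for a quasi-Newton method is harder, because noisy gradient differences can make the Hessian approximation very large. The usual remedies are to evaluate two gradients on the same sample or to enforce bounds on the spectrum.

Apollo (Ma, 2020) takes one stochastic gradient per step and puts no upper limit on its curvature estimates. Its nonconvex guarantee, Theorem 3 of that paper, instead assumes that the estimates are bounded and that the effective stepsizes decrease. The closest later result is the analysis of Adam-type methods by Guo et al. (2021). It dispenses with monotonicity by taking the momentum parameter close to one, but it still assumes a deterministic bound on the preconditioner. We know of no earlier convergence theorem for Apollo whose hypotheses concern only the problem and the hyper-parameters.

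In this work, we prove such a theorem and show that it is sharp. The squared norm of the Hessian approximation grows only with the *squared* increments of the momentum, and the descent argument controls exactly these increments (§3.1). This gives the minimax rate, a horizon-free rate faster than $\log T/\sqrt T$, and almost sure convergence of the gradients (§3.2). We then determine the cost of bias correction (§3.3) and show that fixed momentum can fail (§3.4). All proofs are in the appendices.

## 2 Backgrounds

This section fixes the problem class, recalls the iteration, and describes what the existing analysis leaves open. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_p$ for the $\ell_p$ norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Squares and quotients of vectors are element-wise. The letters $c,C$ denote positive absolute constants.

### 2.1 Nonconvex Stochastic Optimization

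We minimize $f:\mathbb R^d\to\mathbb R$ from a fixed point $\theta_1$. At step $t$ we observe $g_t=\nabla f(\theta_t)+\zeta_t$, where $(\zeta_t)$ is adapted to a filtration $(\mathcal F_t)$. For $q\ge2$ we use the following assumption.

**Assumption (A$_q$).**

- $\nabla f$ is $L$-Lipschitz and $f(\theta_1)-\inf f\le\Delta$.
- $\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[|\zeta_t|^q\mid\mathcal F_{t-1}]\le\nu^q$.

The case $q=2$ is bounded variance. The bounded noise of Ma (2020) is covered for every $q$.

### 2.2 The Apollo Iteration

Apollo has stepsizes $\eta_t>0$, momentum parameters $\beta_t\in[0,1)$, a rectification level $\sigma>0$ and a damping constant $\epsilon$. The schedules are deterministic. The coordinates are split into blocks of size at most $n$. With $B_t$ the diagonal Hessian approximation, set

$$a_t=1-\beta_t,\qquad \gamma_t=\eta_t/\sigma,\qquad \tau=\sigma\epsilon,\qquad b_t=\operatorname{diag}(B_t)/\sigma .$$

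In these units, starting from $m_0=0$ and $b_1=0$, the method is

$$m_t=\beta_tm_{t-1}+a_tg_t,\quad P_{t,j}=\max\{|b_{t,j}|,1\},\quad v_t=m_t/P_t,\quad \theta_{t+1}=\theta_t-\gamma_tv_t. \tag{1}$$

With $y_t=m_{t+1}-m_t$, each block is updated separately by

$$b_{t+1}=b_t-\frac{\langle v_t,y_t\rangle+\langle b_t,v_t^2\rangle}{(|v_t|_4+\tau)^4}\,v_t^2 . \tag{2}$$

A block with $v_t=0$ is left unchanged. We assume $\tau>0$ unless stated otherwise.

The convergence analysis of Ma (2020) concerns (1)–(2). The pseudo-code in that paper uses bias correction, which is the particular schedule

$$a_t=\frac{1-\beta}{1-\beta^t}. \tag{3}$$

We measure progress by

$$G_T=\frac1{\Gamma_T}\sum_{t=1}^T\gamma_t|\nabla f(\theta_t)|^2,\qquad \Gamma_T=\sum_{t=1}^T\gamma_t .$$

A bound on $\|G_T\|_1$ bounds $\min_{t\le T}\mathbb E|\nabla f(\theta_t)|^2$, which is the criterion of Ma (2020). A bound on $\|G_T\|_{1/2}$ bounds $(\mathbb E|\nabla f(\hat\theta)|)^2$, where $\hat\theta=\theta_t$ with probability $\gamma_t/\Gamma_T$. This is the criterion of Arjevani et al. (2023).

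### 2.3 Problems of the Existing Analysis

**Monotonicity.** Following Chen et al. (2019), the original theorem requires $\gamma_t/P_{t,j}$ to be non-increasing for every $j$. Nothing in (2) enforces this.

**Boundedness.** Both Ma (2020) and Guo et al. (2021) need an upper bound on $P_t$. For Adam such a bound follows from bounded gradients, since its preconditioner comes from an average. The vector $b_t$ instead accumulates noisy difference quotients, whose denominators shrink as $b_t$ grows.

**Rate.** The original bound has an extra logarithm and grows with the dimension.

## 3 Convergence Analysis of Apollo

We first give a bound for general schedules (§3.1) and then tune it (§3.2). The lower bounds follow in §3.3 and §3.4.

### 3.1 Bounding the Hessian Approximation

Call a schedule *stable* if

$$4L\gamma_t\le a_{t+1}\qquad\text{for all }t. \tag{4}$$

Define $s_0=0$ and

$$s_t=\beta_t^2s_{t-1}+(q-1)\nu^2a_t^2,\qquad V_T=(q-1)\nu^2\sum_{t=1}^Ta_t^2,\qquad \mathcal E_T=L\Delta+V_T .$$

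The size of the preconditioner, $K_T=\max_{t\le T}|P_t|_\infty$, is governed by the function

$$\kappa(x)=1+\min\Big\{\frac{x}{\tau^2},\ \frac{n^{1/4}\sqrt x}{\tau}\Big\}.$$

**Theorem 1.** *(General schedules)* Under (A$_q$), every stable schedule satisfies $\|K_T\|_{q/2}\le190\,\kappa(\mathcal E_T)$ and

$$\|G_T\|_{q/4}\le 2\|K_T\|_{q/2}\,\frac{2\Delta+\sum_{t\le T}\gamma_ts_t}{\Gamma_T}\le\frac{C\,\kappa(\mathcal E_T)\,\mathcal E_T}{L\Gamma_T}. \tag{5}$$

The proof is in Appendix A. Since $\kappa(x)\le1+x/\tau^2$, the bound holds uniformly over dimensions and block structures.

### 3.2 Optimal Rate and Almost Sure Convergence

Let

$$a_*=\min\Big\{1,\sqrt{\frac{L\Delta}{\nu^2T}}\Big\},\qquad R_T=\frac{L\Delta}{T}+\sqrt{\frac{L\Delta\nu^2}{T}} .$$

**Theorem 2.** *(Rates in nonconvex stochastic optimization)* Assume (A$_q$) with $2\le q\le4$, and let $4L\gamma_t=a_{t+1}$ for all $t$.

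(i) If $a_t=a_*$ for all $t$, then

$$\|G_T\|_{q/4}\le22\Big(1+\frac{C\sqrt{a_*L\Delta(L\Delta+\nu^2)}}{\tau^2}\Big)R_T .$$

(ii) If $\gamma_t=\gamma/\sqrt t$ with $4L\gamma\le1$, then $\|G_T\|_{q/4}=O(\log T/\sqrt T)$.

(iii) If $a_t=t^{-1/2}(1+\log t)^{-\alpha}$ with $\alpha>1/2$, then $\|G_T\|_{q/4}=O((\log T)^{\alpha}/\sqrt T)$.

The implied constants do not depend on $d$ or $n$.

For $\nu>0$, the bound in (i) is $(22+O(T^{-1/4}))R_T$. Arjevani et al. (2023) prove that under (A$_2$), for $\varepsilon\le c\sqrt{L\Delta}$ and in high dimension, every randomized method needs $cL\Delta\nu^2\varepsilon^{-4}$ queries to reach $\mathbb E|\nabla f|\le\varepsilon$. Thus (i) with $q=2$ is minimax optimal for large $T$, including its dependence on $L$, $\Delta$ and $\nu$.

With $q=4$, all three parts bound the original criterion. Part (ii) gives the original rate for stepsizes of the original form, and part (iii) improves on that rate without knowledge of $T$.

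**Theorem 3.** *(Almost sure convergence)* Assume (A$_2$), $\sum_t\gamma_t=\infty$ and $\sum_ta_t^2<\infty$. Suppose the inequality in (4) holds for all large $t$. Then, almost surely, $\sup_t|b_t|<\infty$ and $\nabla f(\theta_t)\to0$.

For example, $a_t=t^{-0.6}$ and $\gamma_t=t^{-0.7}$ work without knowledge of any problem constant. Theorems 2 and 3 are proved in Appendix B.

### 3.3 The Cost of Bias Correction

Under (3), the first increments of the momentum are large however close $\beta$ is to one. They can create a curvature estimate of order $\kappa(\nu^2)$ that persists for the entire run.

**Theorem 4.** *(Bias-corrected Apollo)* Use the schedule (3) with a constant stepsize $\gamma$. Let $L,\Delta,\nu>0$ and $T\ge1$.

(i) Under (A$_q$) with $2\le q\le4$, the choice $1-\beta=4L\gamma=a_*$ gives

$$\|G_T\|_{q/4}\le C\kappa(L\Delta+\nu^2)\Big(R_T+\frac{\nu^2(1+\log T)}T\Big).$$

(ii) Let $n\ge3$. For every pair $(\gamma,\beta)$ with $4L\gamma\le1-\beta$, there is a problem with blocks of size at most $n$, satisfying (A$_q$) for all $q$, on which with probability at least $1/16$

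$$\min_{t\le T}|\nabla f(\theta_t)|^2\ge c\min\Big\{L\Delta,\ \nu^2,\ \kappa(\nu^2)\Big(\frac{\Delta}{\gamma T}+\gamma L\nu^2\Big)\Big\}.$$

(iii) Let $n\ge3$ and $\epsilon=0$. For every pair $(\gamma,\beta)$ there is such a problem on which $\min_{t\le T}|\nabla f(\theta_t)|^2\ge c\min\{L\Delta,\nu^2\}$ with probability at least $1/8$.

The proof is in Appendix C. Part (iii) shows that no rate uniform over the problem class survives without damping. Parts (i) and (ii), together with the inequality of arithmetic and geometric means, give the following.

**Corollary 4.1.** Let $n\ge3$, $2\le q\le4$ and $L\Delta\le\nu^2$. For all sufficiently large $T$, the worst-case value of $\|G_T\|_{q/4}$ for bias-corrected Apollo, minimized over stable pairs $(\gamma,\beta)$, is within absolute constant factors of

$$\Big(1+\min\Big\{\frac{\nu^2}{\sigma^2\epsilon^2},\ \frac{n^{1/4}\nu}{\sigma\epsilon}\Big\}\Big)\sqrt{\frac{L\Delta\nu^2}{T}} .$$

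### 3.4 Failure with Fixed Momentum

For $\nu>0$, the schedules above have momentum tending to one as $t$ or $T$ grows. Fixed momentum does not suffice.

**Theorem 5.** *(Non-convergence)* Let $0<\omega\le1/2$ and $\beta_t\in[\omega,1-\omega]$ for $t\ge2$, and let $(\gamma_t)$ be non-increasing. There exist $\mu>0$, a convex lower bounded $f:\mathbb R\to\mathbb R$ with bounded Lipschitz derivative, and independent, centered, uniformly bounded noise, such that $P_t\le7$ always and

$$\mathbb P\big(f'(\theta_t)=\mu\text{ for all }t\big)\ge1/2 .$$

The proof is in Appendix D. Take constant $\beta_t$, stepsizes $\eta/\sqrt t$, and a Lipschitz constant $L>7\sigma$. The example then meets every hypothesis of Theorem 3 of Ma (2020) except monotonicity, and the conclusion of that theorem fails. Theorem 5 also covers (3) with the default $\beta=0.9$.

## 4 Related Work

**Stochastic Quasi-Newton Methods.** Wang et al. (2017) prove nonconvex convergence under two-sided spectral bounds. They verify these bounds for damped L-BFGS using same-sample gradient differences and bounded sample Hessians. Lotfi et al. (2020) and Menickelly et al. (2023) control the spectrum within the algorithm. The recent method of Ko et al. (2026) uses a soft secant condition, again with same-sample differences. Our results need no smoothness of the sample losses and no upper safeguard. Lemma 6 is a projection estimate in the tradition of bounded deterioration (Broyden et al., 1973).

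**Adaptive First-Order Methods.** The coupling of $1-\beta_t$ to the stepsize comes from Guo et al. (2021), and Lemma 7 is a pathwise variant of their argument. If $1\le P_{t,j}\le K$ is assumed, their Theorem 6 gives a leading complexity term of order $K^{5/2}L\Delta\nu^2\varepsilon^{-4}$. The first inequality in (5), whose proof does not use (2), gives $K^2$ in place of $K^{5/2}$. Removing a random preconditioner by Hölder's inequality follows Ward et al. (2019). Recent analyses of AdaGrad-type methods and Adam (Gratton and Toint, 2026; Jin et al., 2026) also avoid bounded gradients, but for preconditioners built from squared gradients.

**Lower Bounds and Counterexamples.** Theorem 5 uses the idea of Reddi et al. (2018) that an adaptive method can suppress rare large gradients. Lemma 11 is a discrete version of the transport by state-dependent noise studied by Büttiker (1987). Its proof uses the auxiliary iterate familiar from heavy-ball analyses (Ghadimi et al., 2015).

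## 5 Conclusion and Extensions

We have shown that Apollo converges at the minimax rate without assumptions on its trajectory, and we have quantified the roles of damping, momentum and bias correction. Three questions remain.

**Benefit of Curvature.** Our results do not show an advantage over SGD. In Theorem 2(i) with $\nu>0$, the proof gives $\mathbb P(K_T>1)\to0$, so the tuned method coincides with momentum SGD with probability tending to one. By the minimax lower bound, a better rate would require more structure than (A$_2$).

**Other Regimes.** Corollary 4.1 does not cover schedules that violate (4), or problems with $L\Delta\gg\nu^2$.

**Stationary Noise.** The noise laws in our examples depend on time, and in Theorem 4(ii) also on the current point. We have not proved these lower bounds for identically distributed additive noise.

## Appendix A. The General Bound

Write $\nabla_t=\nabla f(\theta_t)$ and $\delta_t=\nabla_{t+1}-\nabla_t$. Split the momentum as $m_t=\nabla_t+h_t+e_t$, where

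$$e_0=0,\qquad e_t=\beta_te_{t-1}+a_t\zeta_t .$$

Then $h_1=-\beta_1\nabla_1$, and

$$h_{t+1}=\beta_{t+1}(h_t-\delta_t),\qquad y_t=a_{t+1}(\zeta_{t+1}+\delta_t-h_t-e_t). \tag{6}$$

**Lemma 6.** On every path,

$$|b_{t+1}|^2\le|b_t|^2+|y_t|^2\min\Big\{\frac{|v_t|^2}{\tau^4},\frac{\sqrt n}{16\tau^2}\Big\}.$$

*Proof.* Consider a block with $v\ne0$ and omit the index $t$. Put

$$u=\frac{v^2}{|v|_4^2},\qquad \lambda=\frac{|v|_4^4}{(|v|_4+\tau)^4},\qquad r=-\frac{\langle v,y\rangle}{|v|_4^2}.$$

Then $|u|=1$, $0\le\lambda\le1$, and (2) becomes

$$b^+=b-\lambda(\langle b,u\rangle-r)u. \tag{7}$$

Only the component along $u$ changes, and it becomes $(1-\lambda)\langle b,u\rangle+\lambda r$. By convexity of the square,

$$|b^+|^2-|b|^2\le\lambda r^2\le\frac{|v|^2|y|^2}{(|v|_4+\tau)^4}.$$

The denominator is at least $\tau^4$. It is also at least $16\tau^2|v|_4^2\ge16\tau^2|v|^2/\sqrt n$. Sum each of the two resulting bounds over the blocks. ∎

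**Lemma 7.** Assume (4). Let

$$\Phi_t=f(\theta_t)-\inf f+\frac{|h_t|^2}{2L},\qquad Z=2\Delta+\sum_{t\le T}\gamma_t|e_t|^2,$$

and write $|x|_{(t)}^2=\sum_jx_j^2/P_{t,j}$. On every path, $\max_{t\le T}\Phi_t\le Z$ and

$$\sum_{t\le T}\Big(\frac{\gamma_t}2|\nabla_t|_{(t)}^2+\frac{\gamma_t}4|v_t|^2+\frac{a_{t+1}}{4L}|h_t|^2\Big)\le Z. \tag{8}$$

*Proof.* Since $P_{t,j}\ge1$,

$$2\langle\nabla_t,v_t\rangle=|\nabla_t|_{(t)}^2+|m_t|_{(t)}^2-|h_t+e_t|_{(t)}^2\ge|\nabla_t|_{(t)}^2+|v_t|^2-2|h_t|^2-2|e_t|^2 .$$

Smoothness and $L\gamma_t\le1/4$ therefore give

$$f(\theta_{t+1})\le f(\theta_t)-\frac{\gamma_t}2|\nabla_t|_{(t)}^2-\frac{3\gamma_t}8|v_t|^2+\gamma_t|h_t|^2+\gamma_t|e_t|^2 .$$

By (6), convexity of the square, $|\delta_t|\le L\gamma_t|v_t|$ and (4),

$$|h_{t+1}|^2\le(1-a_{t+1})|h_t|^2+\frac{|\delta_t|^2}{a_{t+1}}\le(1-a_{t+1})|h_t|^2+\frac{L\gamma_t}4|v_t|^2 .$$

Divide this by $2L$, add it to the preceding inequality, and use (4) again. This shows that the $t$-th summand in (8) is at most $\Phi_t-\Phi_{t+1}+\gamma_t|e_t|^2$. The standard inequality $|\nabla f|^2\le2L(f-\inf f)$ gives $\Phi_1\le2\Delta$. Summing over $t$ proves both claims. ∎

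**Lemma 8.** For any schedule,

$$\|e_t\|_q^2\le s_t,\qquad \sum_{t\le T}a_{t+1}s_t\le V_T,\qquad \Big\|\max_{t\le T}|e_t|\Big\|_q^2\le16V_T .$$

*Proof.* We use the known inequality (see Pinelis, 1994)

$$\|X+W\|_q^2\le\|X\|_q^2+(q-1)\|W\|_q^2\qquad\text{when }\mathbb E[W\mid X]=0 .$$

Indeed, unless $X=0$ almost surely, the function $x\mapsto\|X+xW\|_q^2$ has derivative zero at $0$. By Hölder's inequality its second derivative is at most $2(q-1)\|W\|_q^2$.

The first claim follows by induction. For the second, sum $s_{t+1}+a_{t+1}s_t\le s_t+(q-1)\nu^2a_{t+1}^2$ over $0\le t<T$ and use $a_{T+1}s_T\le s_T$.

For the third, let $S_t=\sum_{i\le t}a_i\zeta_i$, so that $\|S_T\|_q^2\le V_T$. The identity

$$S_t-e_t=\beta_t(S_{t-1}-e_{t-1})+a_tS_{t-1}$$

gives $|e_t|\le2\max_{i\le t}|S_i|$. Doob's inequality gives $\|\max_{i\le T}|S_i|\|_q\le2\|S_T\|_q$. ∎

**Proof of Theorem 1.** Define

$$Y=LZ+\max_{t\le T}|e_t|^2+\sum_{t\le T}a_{t+1}|e_t|^2+\sum_{t\le T}a_t^2|\zeta_t|^2 .$$

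Minkowski's inequality, Lemma 8 and (4) give

$$\|Z\|_{q/2}\le2\Delta+\sum_{t\le T}\gamma_ts_t\le2\Delta+\frac{V_T}{4L},\qquad \|Y\|_{q/2}\le19\,\mathcal E_T. \tag{9}$$

Lemma 7 gives, for $t\le T$,

$$|\nabla_t|^2+|h_t|^2\le2LZ,\qquad \sum_{i\le T}|\delta_i|^2\le\frac L4\sum_{i\le T}\gamma_i|v_i|^2\le LZ. \tag{10}$$

Hence $|v_t|^2\le|m_t|^2\le(2\sqrt{LZ}+|e_t|)^2\le5Y$. By (6), (8) and (10),

$$\sum_{t<T}|y_t|^2\le4\sum_{t<T}a_{t+1}^2\big(|\zeta_{t+1}|^2+|\delta_t|^2+|h_t|^2+|e_t|^2\big)\le20Y .$$

Lemma 6 now yields

$$\max_{t\le T}|b_t|^2\le\min\Big\{\frac{100Y^2}{\tau^4},\frac{5\sqrt n\,Y}{4\tau^2}\Big\},$$

so $K_T\le10\kappa(Y)$. Taking the $L^{q/2}$ norm in each branch of $\kappa$ gives $\|K_T\|_{q/2}\le190\kappa(\mathcal E_T)$.

Finally, $|\nabla_t|^2\le K_T|\nabla_t|_{(t)}^2$, so (8) gives $\Gamma_TG_T\le2K_TZ$. By Cauchy–Schwarz, $\|K_TZ\|_{q/4}\le\|K_T\|_{q/2}\|Z\|_{q/2}$. Together with (9), this proves (5). ∎

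## Appendix B. Tuned Rates and Almost Sure Convergence

**Lemma 9.** Let $2\le q\le4$ and $4L\gamma_t=a_{t+1}$ for all $t$. If $a_{t+1}\le\bar a$ for $j\le t<T$, then

$$\Big\|\Big(\sum_{t=j}^{T-1}|v_t|^2|y_t|^2\Big)^{1/2}\Big\|_{q/2}\le C\sqrt{\bar a\,\mathcal E_T(\nu^2+\mathcal E_T)} .$$

*Proof.* All sums run over $j\le t<T$. By (8), $\sum a_{t+1}^2|v_t|^2\le16\bar aY$. By (10), $|\delta_t-h_t-e_t|\le3\sqrt Y$. Thus (6) gives

$$\Big(\sum|v_t|^2|y_t|^2\Big)^{1/2}\le\Big(\sum a_{t+1}^2|v_t|^2|\zeta_{t+1}|^2\Big)^{1/2}+12\sqrt{\bar a}\,Y .$$

Since $v_t$ is $\mathcal F_t$-measurable, the first term on the right has $L^2$ norm at most $4\nu\sqrt{\bar a\,\mathbb EY}$. Now use $1\le q/2\le2$ and (9). ∎

**Proof of Theorem 2.** (i) Here $\mathcal E_T\le4L\Delta$ and $s_t\le3\nu^2a_*$. Lemmas 6 and 9 give

$$\Big\|\max_{t\le T}|b_t|\Big\|_{q/2}\le C\tau^{-2}\sqrt{a_*L\Delta(L\Delta+\nu^2)} .$$

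Insert $K_T\le1+\max_{t\le T}|b_t|$ into (5). The remaining factor is at most $16L\Delta/(a_*T)+6a_*\nu^2\le22R_T$.

(ii) Here $\mathcal E_T=O(1+\log T)$. Apply Lemma 9 on each interval $[2^k,2^{k+1})$ with $\bar a=2^{-k/2}$. The resulting bounds are $O((k+1)2^{-k/4})$, which is summable. Lemma 6 then gives $\sup_T\|K_T\|_{q/2}=O(1)$. Use (5), (9) and $\Gamma_T\ge\gamma\sqrt T$.

(iii) Here $\mathcal E_T=O(1)$ and $4L\Gamma_T\ge Ta_{T+1}$. Apply (5). ∎

**Proof of Theorem 3.** By Lemma 8 and (A$_2$), the quantities $\sup_t|e_t|$, $\sum_ta_{t+1}|e_t|^2$ and $\sum_ta_t^2|\zeta_t|^2$ are finite almost surely. Fix such a path.

Sum the one-step inequality in the proof of Lemma 7, starting from a time after which (4) holds. This shows that

$$\sum_t\gamma_t|\nabla_t|_{(t)}^2,\qquad \sum_t\gamma_t|v_t|^2,\qquad \sum_ta_{t+1}|h_t|^2$$

are finite. By (6), $\sum_t|y_t|^2<\infty$, so $(b_t)$ is bounded by Lemma 6. Hence $\sum_t\gamma_t|\nabla_t|^2<\infty$. Moreover,

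$$\big||\nabla_{t+1}|^2-|\nabla_t|^2\big|\le L\gamma_t(|\nabla_t|^2+|v_t|^2)+L^2\gamma_t^2|v_t|^2,$$

and the right side is summable. Thus $|\nabla_t|^2$ converges. Its limit is zero because $\sum_t\gamma_t=\infty$. ∎

## Appendix C. Bias-Corrected Apollo

Put $a=1-\beta$. Since $\beta^t\le1/(1+at)$, the schedule (3) satisfies

$$\max\{a,1/t\}\le a_t\le a+1/t. \tag{11}$$

**Proof of Theorem 4(i).** By (11), $\mathcal E_T\le C(L\Delta+\nu^2)$. The weights $a_t\beta^{t-i}$, $1\le i\le t$, sum to one, and $s_t$ is $(q-1)\nu^2$ times the sum of their squares. Hence $s_t\le3\nu^2a_t\le3\nu^2(a_*+1/t)$. Substitute into Theorem 1. ∎

The lower bound has two components. One makes a coordinate move slowly, and the other uses noise to raise the objective. To obtain a lower bounded objective, we compose their sum with

$$\varphi_\Delta(x)=\begin{cases}x,&x\ge-\Delta/2,\\ x+(x+\Delta/2)^2/(2\Delta),&-3\Delta/2\le x\le-\Delta/2,\\ -\Delta,&x\le-3\Delta/2.\end{cases}$$

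This function is convex. Its derivative takes values in $[0,1]$ and is $1/\Delta$-Lipschitz. All examples start at $\theta_1=0$.

### C.1 Slowing Down a Coordinate

**Lemma 10.** Consider one block of size $n\ge3$, and let $\rho=\nu/24$. There is $A\ge\max\{1,c\kappa(\nu^2)\}$ with the following property. For every $0<\mu\le\rho$, there are a linear function $\ell$ with $\mu\le|\nabla\ell|\le\sqrt2\mu$ and independent centered noise with $|\zeta_t|\le\nu/2$, such that Apollo on $\ell$ satisfies

$$\mathbb P\big(\ell(\theta_t)\ge-4\gamma t\mu^2/A\text{ for all }t\big)\ge1/8 .$$

If $\tau=0$, the same property holds for arbitrarily large $A$.

*Proof.* Suppose first that $\tau\le\rho$. Take $\delta=\tau$ if $\tau>0$, and any $\delta\in(0,\rho]$ if $\tau=0$. Put $k=n-2$ and $s=\min\{k^{-1/4}\delta,k^{-1/2}\rho\}$. With $\mathbf 1\in\mathbb R^k$, define

$$m_1^*=(-\delta,0,s\mathbf 1),\qquad m_2^*=(0,0,-k^{-1/2}\rho\mathbf 1).$$

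If these are the first two momenta, (2) shows that the first two entries of $b_2$ are $(A,0)$, where

$$A=\frac{(\sqrt k\,s\rho+|m_1^*|^2)\,\delta^2}{(|m_1^*|_4+\tau)^4}\ge\frac{\rho\min\{k^{1/4}\delta,\rho\}}{23\,\delta^2}.$$

Here we used $|m_1^*|_4\le2^{1/4}\delta$. For $\tau>0$ this gives $A\ge c(\kappa(\nu^2)-1)$. For $\tau=0$ it gives $A\to\infty$ as $\delta\to0$.

If $\tau>\rho$, or if $\tau>0$ and $A<2$, then $\kappa(\nu^2)\le C$. In these cases we instead take $A=1$, no noise, and $\nabla\ell=(\mu,0,\dots,0)$. The claim then follows from $|v_t|\le\mu$. From now on assume $A\ge2$.

*The first three steps.* Set $m_0^*=0$ and $m_3^*=\nabla\ell=(\mu,\mu\sqrt{2/A},0,\dots,0)$. With independent uniform signs $\xi_t$, let

$$\zeta_t=\xi_t\Big(\frac{m_t^*-\beta_tm_{t-1}^*}{a_t}-\nabla\ell\Big)\quad(t\le3),\qquad \zeta_t=0\quad(t>3).$$

Since $a_t\ge1/3$ for $t\le3$, we have $|\zeta_t|\le(3+4\sqrt2)\rho\le\nu/2$.

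With probability $1/8$ all three signs are positive, and we work on this event. Then $m_t=m_t^*$ for $t\le3$, while $m_t=\nabla\ell$ and $y_t=0$ for $t\ge3$. The first two entries of $v_2$ vanish, so those of $b_3$ are still $(A,0)$.

*The later steps.* For $t\ge3$, let $(x,z)$ be the first two entries of $b_t$. We claim that

$$-1\le z\le0,\qquad A+2z/A\le x\le A,\qquad z+A/(2x)\ge0 .$$

This holds at $t=3$. If it holds at time $t$, then $x\ge A/2\ge1$. The ratio $r=v_{t,1}^2/v_{t,2}^2$ therefore equals $A/(2x^2)$ and is at most $2/A$. By (7),

$$z^+=z-\frac{\lambda}{1+r^2}\Big(z+\frac A{2x}\Big),\qquad x^+=x+r(z^+-z).$$

Thus $-1\le-A/(2x)\le z^+\le z$ and $A+2z^+/A\le x^+\le x$. These inequalities give the claim at time $t+1$.

The first two steps do not decrease $\ell$. Each later step decreases it by $\gamma(\mu^2/x+2\mu^2/A)\le4\gamma\mu^2/A$. ∎

### C.2 Moving Uphill by Noise

Let $x_1=\arccos(1/(2\pi))$, and define $U$ by

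$$U(x_1)=0,\qquad U'(x)=2\pi(\cos x)_+-1 .$$

Then $U'(x_1)=0$, $|U'|\le6$, $U'$ is $7$-Lipschitz, and $U(x)-x$ is periodic. Let $t_0=\lceil1/a\rceil$. For $\chi>0$, $M_0=0$ and independent uniform signs $\xi_t$, consider

$$M_t=\beta_tM_{t-1}+a_t(U'(x_t)+N_t),\qquad x_{t+1}=x_t-\chi M_t, \tag{12}$$

where $N_t=\sqrt{80/\chi}\;\xi_t\,\mathbb 1\{t\ge t_0,\ \cos x_t>0\}$.

**Lemma 11.** There are absolute constants $c_0\in(0,1/2]$ and $C_0>0$ such that, if $\chi\le c_0a$, then with probability at least $1/2$

$$U(x_t)\ge\chi t/16-C_0\qquad\text{for all }t .$$

*Proof.* We have $x_t=x_1$ for $t\le t_0$ and $M_{t_0-1}=0$. Also $\chi t_0\le1$. It therefore suffices to consider $t\ge t_0$, where $a\le a_t\le2a$ by (11).

*Removing the momentum.* Put

$$k_t=\chi\sum_{j\ge t}\beta_t\cdots\beta_j,\qquad \chi_t=a_t(\chi+k_{t+1}),\qquad z_t=x_t-k_tM_{t-1}.$$

Then $k_t=\beta_t(\chi+k_{t+1})\le\chi/a$ and $\chi/2\le\chi_t\le2\chi$. By (12),

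$$z_{t+1}=z_t-\chi_t(U'(x_t)+N_t).$$

Define $r_{t_0-1}=0$ and $r_t=\beta_tr_{t-1}+(\chi/a)a_tN_t$. Since $|U'|\le6$,

$$|z_t-x_t|\le|r_{t-1}|+6c_0. \tag{13}$$

Moreover,

$$r_t^2\le(1-a)r_{t-1}^2+320\chi+2\beta_tr_{t-1}(\chi/a)a_tN_t, \tag{14}$$

so $\mathbb Er_t^2\le320c_0$.

*Positive drift.* Let $\psi(z)=2z-\cos z$, so that $1\le\psi'\le3$ and $\psi''=\cos$. We have

$$-\psi'(z_t)U'(x_t)\ge1-6\pi(\cos x_t)_+,$$

$$\tfrac12\chi_tN_t^2\cos z_t\ge20(\cos x_t)_+-80|z_t-x_t| .$$

Since $6\pi<20$, Taylor's formula gives

$$\psi(z_{t+1})-\psi(z_t)\ge\frac\chi2-160\chi|z_t-x_t|-C\chi^{3/2}-\chi_t\psi'(z_t)N_t .$$

Set $\Psi_t=\psi(z_t)-r_{t-1}^2/5120$. Using (13), (14) and $160|r|\le1/16+Cr^2$, we obtain

$$\Psi_{t+1}-\Psi_t\ge\Big(\frac38-C\sqrt{c_0}\Big)\chi+\Big(\frac a{5120}-C\chi\Big)r_{t-1}^2+W_t .$$

Here $W_t$ collects the two terms linear in $N_t$. It is a martingale difference with $\mathbb EW_t^2\le C\chi$. For small enough $c_0$, the right side is at least $\chi/4+W_t$.

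*A bound for all times.* The Hájek–Rényi–Chow inequality (Chow, 1960) states that a square-integrable martingale with $S_0=0$ satisfies

$$\mathbb P(\exists j:\ |S_j|\ge u_j)\le\sum_{j\ge1}\frac{\mathbb E(S_j-S_{j-1})^2}{u_j^2}$$

for positive non-decreasing $(u_j)$. Apply it to the partial sums of $(W_t)$ with $u_j=R+\chi j/8$. The right side is at most $C/R$, which is at most $1/2$ for a large absolute constant $R$.

Outside this event, $\Psi_t\ge\chi(t-t_0)/8-C$ for all $t\ge t_0$. Finally, (13) and the periodicity of $U(x)-x$ give

$$2U(x_t)\ge2z_t-2|r_{t-1}|-C\ge\Psi_t-C. \qquad ∎$$

### C.3 Combining the Components

**Proof of Theorem 4(ii).** Put $c_1=\min\{c_0,1/100\}$ and $\chi=c_1\gamma L$, so that $\chi\le c_0a$. Set

$$\nu_1^2=\min\Big\{\frac14,\frac{20}{C_0}\Big\}\min\Big\{\nu^2,\frac\Delta\gamma\Big\},\qquad h=\nu_1\sqrt{\frac{\chi}{80}},$$

$$H(w)=\frac{\gamma\nu_1^2}{80}\,U\Big(x_1+\frac{\chi w}{\gamma h}\Big).$$

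Then $|H'|^2\le36h^2\le c_1L\Delta$, and $H'$ is $7c_1L$-Lipschitz. Momentum SGD on $H$ with stepsize $\gamma$ and noise $hN_t$ is a rescaling of (12). This noise is bounded by $\nu_1\le\nu/2$. By Lemma 11, with probability at least $1/2$,

$$H(w_t)\ge c_2\gamma^2L\nu_1^2\,t-\Delta/4\quad\text{for all }t,\qquad c_2=c_1/1280. \tag{15}$$

To realize this run with Apollo, take $J$ blocks of size one. Let $w$ be the coordinate along the unit vector $J^{-1/2}\mathbf 1$, and put the noise along that vector. Every entry of $m_t$, $v_t$ and $y_t$ in these blocks has magnitude at most $2(6h+\nu_1)/\sqrt J$. For large $J$, Lemma 6 applied to each block gives $|b_{t,j}|\le1$ for $t\le T$. Apollo then coincides with momentum SGD on these blocks up to time $T$.

Add the block of Lemma 10, with independent signs and with

$$\mu^2=\min\Big\{\frac{L\Delta}4,\ \frac{\nu^2}{576},\ \frac A4\Big(\frac{\Delta}{4\gamma T}+c_2\gamma L\nu_1^2\Big)\Big\}.$$

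Let $F=\ell+H$ and $f=\varphi_\Delta\circ F$. Then $f(0)-\inf f\le\Delta$ and the total noise is bounded by $\nu$. The gradient of $f$ is Lipschitz with constant at most

$$\frac{\sup|\nabla F|^2}\Delta+7c_1L\le\frac{2\mu^2}\Delta+8c_1L\le L .$$

Run Apollo on $F$. The two components evolve independently, so (15) and the event of Lemma 10 hold together with probability at least $1/16$. On this event, $F(\theta_t)\ge-\Delta/2$ for $t\le T$. By induction, the run on $f$ with the same signs is identical up to time $T$. Hence $|\nabla f(\theta_t)|\ge\mu$ for $t\le T$. Since $A\ge\max\{1,c\kappa(\nu^2)\}$, the value $\mu^2$ has the claimed size. ∎

**Proof of Theorem 4(iii).** Use only the block of Lemma 10, with $f=\varphi_\Delta\circ\ell$ and $\mu^2=\min\{L\Delta/4,\nu^2/576\}$. Choose $A\ge8\gamma T\mu^2/\Delta$. With probability at least $1/8$, we have $\ell(\theta_t)\ge-\Delta/2$ for $t\le T$, and the conclusion follows as above. ∎

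## Appendix D. Non-Convergence with Fixed Momentum

**Proof of Theorem 5.** By rescaling the objective, the noise and the stepsizes, we may assume $\tau=1$. We take $\mu$ small in terms of $\omega$. All $o(1)$ terms refer to $\mu\to0$ and are uniform over times and paths.

Let $N=\lceil\mu^{-1/2}\rceil$ and $p=\omega/(32+\omega)$. Let $X_1,X_2,\dots$ be independent, equal to $4$ with probability $p$ and to $-\omega/8$ otherwise. They have mean zero. Set

$$\zeta_{kN}=X_k\mu^{-3}/a_{kN}\quad(k\ge1),$$

and $\zeta_t=0$ at all other times.

*Step 1: the preconditioner is bounded.* Suppose only that all true gradients lie in $[0,\mu]$. Write $m_t=\bar m_t+e_t$, with $e_t$ as in Appendix A, so that $\bar m_t\in[0,\mu]$.

If $\zeta_{t+1}=0$, then $y_t=a_{t+1}(\nabla_{t+1}-P_tv_t)$. With $\lambda=|v_t|^4/(|v_t|+1)^4$, (2) gives

$$|b_{t+1}|\le(1-\lambda)|b_t|+\lambda(1-\omega)\max\{|b_t|,1\}+\mu. \tag{16}$$

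Hence $\max\{|b_t|,1-\omega\}$ grows by at most $N\mu=o(1)$ between two noisy steps.

We claim that at each time $t=kN$,

$$|e_{t-1}|\le\mu^2,\qquad |b_{t-1}|\le1-\omega/2. \tag{17}$$

This holds for $k=1$. Assume it holds for some $k$. Then $v_{t-1}=\bar m_{t-1}+O(\mu^2)$ and $y_{t-1}=X_k\mu^{-3}+O(\mu)$, so

$$b_t=b_{t-1}-X_k(\bar m_{t-1}/\mu)^3+o(1). \tag{18}$$

Thus $|b_t|\le6$, and $P_{t+j}\le7$ for $0\le j<N$.

Fix $J$, depending only on $\omega$, with $6(1-\omega)^J\le1-\omega$. For $j\le J$,

$$|m_{t+j}|\ge\omega^{J+1}\mu^{-3}/8-2\mu,$$

so $\lambda=1-o(1)$ at these steps. Applying (16) $J$ times gives $|b_{t+J}|\le1-\omega+o(1)$. Therefore $|b_{t+N-1}|\le1-\omega/2$. Also,

$$|e_{t+N-1}|\le(1-\omega)^{N-1}(4\mu^{-3}+\mu^2)\le\mu^2 .$$

This proves (17) for all $k$, and with it $P_t\le7$ for all $t$.

*Step 2: the iterates drift uphill.* Run Apollo on the linear function $\theta\mapsto\mu\theta$. At $t=kN$ we have $\bar m_{t-1}/\mu=1-o(1)$. For $0\le j<N$,

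$$m_{t+j}=u_j+w_jX_k\mu^{-3},$$

where $u_j\in[0,2\mu]$ is $\mathcal F_{t-1}$-measurable, $w_0=1$, and $w_j=\beta_{t+1}\cdots\beta_{t+j}$. There are two cases.

- If $X_k=-\omega/8$, then (18) gives $|b_t|\le1-\omega/4$. Hence $v_{t+j}=m_{t+j}$ for all $j<N$.
- If $X_k=4$, then all $m_{t+j}$ are positive, so $v_{t+j}\le m_{t+j}$. Moreover, (18) gives $P_t\ge2$, so $v_t\le m_t-2\mu^{-3}$.

Let $I_k=\theta_{t+N}-\theta_t$. Since the stepsizes are non-increasing, for small $\mu$ we get

$$\mathbb E[I_k\mid\mathcal F_{t-1}]\ge\gamma_t(2p\mu^{-3}-2N\mu)\ge\gamma_tp\mu^{-3},\qquad |I_k|\le\gamma_tQ,$$

where $Q=5N\mu^{-3}$.

*Step 3: the iterates stay away from the minimum.* Fix $\mu$, and choose $s>0$ with $s\gamma_1Q\le1$ and $s\gamma_1Q^2\le p\mu^{-3}$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$\mathbb E[e^{-sI_k}\mid\mathcal F_{kN-1}]\le1 .$$

By the maximal inequality for nonnegative supermartingales, with probability at least $1/2$ all partial sums of $(I_k)$ exceed $-(\log2)/s$. The displacement before time $N$, and within any one period, is at most $\gamma_1Q$. On this event,

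$$\inf_t\theta_t\ge-R,\qquad R=(\log2)/s+2\gamma_1Q .$$

Take $f(\theta)=\varphi_{2\mu R}(\mu\theta)$. This function is convex and lower bounded, and its derivative is Lipschitz with values in $[0,\mu]$. Step 1 therefore applies to it on every path. Since $f(\theta)=\mu\theta$ for $\theta\ge-R$, its run coincides with the linear run on the event above. On that event, $f'(\theta_t)=\mu$ for all $t$. ∎
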